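# Sharp limits on the long-run coverage of EnbPI and its reweightings

Claude

*Autonomous unpublished manuscript*

**Abstract.** EnbPI builds a prediction interval by a line search over a sliding window of residuals. Its published coverage gap is of order $\delta^{2/3}$ in the error $\delta$ of the point predictor. We determine how small the gap in time-averaged coverage can be made by putting fixed weights on the residuals. The predictor's error is any predictable sequence bounded by a small $\delta$, the noise is i.i.d. and independent of the past, and the window length tends to infinity. For Gaussian noise, exponential weights give a worst-case gap of exact order $\delta^6$. Every other weight profile of bounded variation, including that of EnbPI, gives exact order $\delta^2$. Every such profile can be made to undercover by order $\delta^8$, and a mixture of two exponentials attains this limit when $\alpha\le0.3$. We obtain the corresponding exponents for other smooth unimodal densities under a nondegeneracy condition. We also give an example with no small-error assumption: with exponential weights, the line search has asymptotically exact conditional coverage under an unmodelled linear trend of any slope, for every continuous noise distribution.

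## 1 Introduction

Forecasting models for energy demand or renewable generation are often trained once and then used for months. Their errors drift with the season and do not vanish as data accumulate. The prediction intervals must absorb this drift.

The EnbPI method of Xu and Xie (2020) does so in two steps. It keeps the latest $T$ residuals, and it searches for the shortest interval between two of their quantiles that are $1-\alpha$ apart. When the predictor is accurate to within $\delta$, their Theorems 1 and 2 bound the coverage gap by a multiple of $\sqrt{\log T/T}+\delta^{2/3}$. Their real-data experiments report coverage averaged over a long test period, and it is usually close to nominal despite strong seasonal drift. We ask how accurate this average can be, and whether a different weighting of the residuals can make it exact.

### 1.1 Contributions

We assume i.i.d. noise, independent of the past and of the current feature. The first three results below also need a smooth unimodal density. The second and third need a nondegeneracy condition, small $\delta$, and $T\to\infty$.

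- **A barrier for the sliding window.** Consider any rule that treats the last $T$ residuals symmetrically and stays near the oracle interval, whatever the location of the noise. Its long-run gap is at least a constant times $\delta^2$, for every $T$ (Theorem 1).
- **The best weights.** With the line search, exponential weights are the only ones that break this barrier. Their gap has exact order $\delta^5$ or $\delta^6$, according to an explicit condition on the density (Theorem 2).
- **No weights guarantee nominal coverage.** Every weight profile can be made to undercover, by order $\delta^6$ or $\delta^8$ in the two respective cases. Under a curvature condition, an explicit profile matches this bound (Theorem 3).
- **An exact example.** Exponential weights with the line search are asymptotically exact under a linear trend of any slope, for any continuous noise distribution (Theorem 4).

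For Gaussian noise the worst-case orders are as follows.

| Weights | Two-sided gap | Undercoverage |
|---|---|---|
| flat (EnbPI) | $\delta^2$ | $\delta^2$ |
| exponential | $\delta^6$ | $\delta^6$ |
| mixture of two exponentials, $\alpha\le0.3$ | $\delta^2$ | $\delta^8$ |
| lower bound for every profile | $\delta^6$ | $\delta^8$ |

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs.

### 1.2 Literature review

The closest work besides Xu and Xie (2020) is that of Barber et al. (2023). They introduce fixed weights into conformal prediction, suggest exponentially decaying ones, and bound the coverage loss by a weighted sum of total variation distances. For location shifts of size $\delta$, that bound is of first order in $\delta$. Halkiewicz (2026) optimizes the length of a rolling window under Hölder drift, and Liang et al. (2026) study the accumulated absolute error in training-conditional coverage. These analyses control errors at individual times. We use cancellation across times, and impose no regularity on the drift beyond boundedness.

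A different approach adjusts the level or threshold using past coverage errors (Gibbs and Candès, 2021; Angelopoulos et al., 2024). It attains exact long-run coverage on arbitrary bounded score sequences, at a cost studied by Gui et al. (2026). Our lower bounds do not apply to these methods. They measure how closely reweighting alone can approach that guarantee.

Several ingredients are classical. Shortest empirical intervals were studied by Grübel (1988), and their insensitivity to small shifts is the usual first-order optimality condition. Our basic identity is an envelope formula, related to the be-the-leader argument (Kalai and Vempala, 2005). The upper bounds use storage functions in the sense of Willems (1972). The uniqueness of exponential weights reduces to a theorem of Puri and Rubin (1970); see also Stadje (1994). To our knowledge, the sharp rates and the exact example are new.

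## 2 Problem setup

Index the prediction phase by $t=1,2,\ldots$, and let $Y_t=f(X_t)+\epsilon_t$. The $\sigma$-field $\mathcal G_t$ contains the training data, all observations before time $t$, the feature $X_t$, and the current predictor $\hat f_t$. Throughout, $\epsilon_t$ has CDF $F$ and is independent of $\mathcal G_t$. The residual is
$$r_t=Y_t-\hat f_t(X_t)=\epsilon_t+g_t,\qquad g_t=f(X_t)-\hat f_t(X_t).$$
We call $(g_t)$ the *drift*. It may depend on the whole past, so lagged responses are allowed as features. For $t\le0$, the $r_t$ are arbitrary $\mathcal G_1$-measurable numbers, such as the leave-one-out training residuals, repeated as needed. We put $g_t=0$ for $t\le0$.

### 2.1 Oracle prediction interval

Fix $\alpha\in(0,1)$ and let $p=F'$. Under Assumption 1 below, the shortest interval of $F$-mass $1-\alpha$ is the unique $[a,b]$ with
$$F(b)-F(a)=1-\alpha,\qquad p(a)=p(b)=:\lambda_0 .$$
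The oracle prediction interval is $f(X_t)+[a,b]$. Put $w_0=b-a$. For a function $h$, write $[h]=h(b)-h(a)$, and set $\kappa=-[p']>0$.

### 2.2 Weighted prediction interval

A *window* is a probability density $k$ on $(0,\infty)$ of bounded variation. At length $T\ge2$, it gives lag $j$ the weight $k_j=\int_{(j-1)/T}^{j/T}k$. Let $\hat Q_t$ be the quantile function of
$$\hat F_t(x)=\sum_{j\ge1}k_j\mathbf 1\{r_{t-j}\le x\}.$$
Let $\hat\beta$ minimize $\hat Q_t(1-\alpha+\beta)-\hat Q_t(\beta)$ over a grid that cuts $(0,\alpha)$ into at least $T$ equal pieces. The prediction interval is
$$\widehat C_t=\hat f_t(X_t)+\big[\hat Q_t(\hat\beta),\ \hat Q_t(1-\alpha+\hat\beta)\big].\tag{1}$$
The flat window $k=\mathbf 1_{(0,1]}$ gives EnbPI with batch size one. A window is *exponential* if $k(x)=\theta e^{-\theta x}$ almost everywhere for some $\theta>0$.

Define the average coverage error
$$E_N=\frac1N\sum_{t=1}^N\mathbb P(Y_t\in\widehat C_t)-(1-\alpha).$$
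The worst-case long-run gap and undercoverage are
$$G_k(\delta)=\limsup_{T\to\infty}\ \sup\ \limsup_{N\to\infty}|E_N|,\qquad
U_k(\delta)=\limsup_{T\to\infty}\ \sup\ \limsup_{N\to\infty}(-E_N)_+ ,$$
where the suprema run over all processes with $|g_t|\le\delta$. A lower bound on either quantity is also a lower bound on the marginal gap at the worst time.

## 3 Theoretical analysis

We first describe the coverage error of one interval, and then average it over time. Constants $c,C,\delta_0>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $F$, $\alpha$ and $k$.

### 3.1 Coverage error of one interval

**Assumption 1 (Smooth unimodal errors).** The density $p$ is positive and infinitely differentiable, and each derivative is bounded. Also, $p'>0$ to the left of a mode and $p'<0$ to its right.

**Assumption 2 (Estimation quality).** $|g_t|\le\delta$ for all $t$.

*Discussion on Assumption 2.* This is Xu and Xie's condition on the test point, imposed at every prediction time. Our lower bounds use drifts that are independent of the noise. They are realized by $X_t=g_t$, $f(x)=x$, and a learner that returns zero.

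Let $\mathcal P$ be the set of probability measures on $[-\delta,\delta]$, and let $e_g$ be the point mass at $g$. For a signed measure $\xi$, write $\xi h=\int h\,d\xi$, $F_\xi(x)=\int F(x-g)\,\xi(dg)$ and $p_\xi=F_\xi'$. Let $\|\xi\|$ be its total variation norm.

For $\nu\in\mathcal P$ with mean $m_\nu$, let $Q_\nu=F_\nu^{-1}$ and $W_\nu(\beta)=Q_\nu(1-\alpha+\beta)-Q_\nu(\beta)$. Denote the shortest interval of $F_\nu$-mass $1-\alpha$ by $[l_\nu,u_\nu]$, and put
$$w_\nu=u_\nu-l_\nu,\qquad \lambda_\nu=p_\nu(u_\nu),\qquad \Gamma_\nu(g)=F(u_\nu-g)-F(l_\nu-g)-(1-\alpha).$$
Thus $\Gamma_\nu(g)$ is the coverage error when past drifts have distribution $\nu$ and the current drift is $g$.

**Lemma 1.** *Under Assumption 1, for $\delta\le\delta_0$ and $\nu\in\mathcal P$, the function $W_\nu$ has a unique minimizer $\beta_\nu$, and $W_\nu(\beta)-W_\nu(\beta_\nu)\ge c(\beta-\beta_\nu)^2$. The endpoints equal $(a+m_\nu,b+m_\nu)+O(\delta^2)$. In a fixed neighborhood of $(a,b)$, they are the only solution of*
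$$F_\nu(u)-F_\nu(l)=1-\alpha,\qquad p_\nu(u)=p_\nu(l).\tag{2}$$
*Along a $C^1$ path in $\mathcal P$ with velocity $\xi$,*
$$\lambda_\nu\dot w=-\xi\Gamma_\nu,\qquad |\dot l|+|\dot u|\le C\big(|F_\xi(u)-F_\xi(l)|+|p_\xi(u)-p_\xi(l)|\big).\tag{3}$$
*Finally, for $|g|\le\delta$,*
$$\Gamma_\nu(g)=-\tfrac\kappa2\{(g-m_\nu)^2-\operatorname{var}(\nu)\}+O(\delta^3).\tag{4}$$

The sharp exponents depend on the numbers
$$J_i=[p']\,[p^{(i)}/p']-[p^{(i-1)}]\,[p''/p'],\qquad i\ge1 .$$
Note that $J_1=J_2=0$.

**Assumption 3 (Nondegeneracy).** $J_3$ and $J_4$ are not both zero. Set $q=3$ if $J_3\ne0$, and $q=4$ otherwise.

*Discussion on Assumption 3.* Symmetric densities have $J_3=0$. For the standard normal density, with $z=\Phi^{-1}(1-\alpha/2)$,
$$\kappa=2z\varphi(z),\qquad J_4=-8z^2\varphi(z),\qquad [p''/p']=-2(z^2-1)/z .$$
Hence $q=4$ at every level. For the Gumbel density, $\psi=p'/p=e^{-x}-1$ and $J_3=-\lambda_0[\psi]^2\{2+1/\psi(a)+1/\psi(b)\}$. If $\alpha<1/3$, then $\psi(b)<-1/2$ and $\psi(a)>0$, so $q=3$.

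The next lemma shows that the endpoint density is nearly an affine function of the width. Define
$$c_*=\frac1{[1/p']}\Big(1-\lambda_0\frac{[p''/p']}{[p']}\Big),\qquad R_\nu=\lambda_\nu-\lambda_0-c_*(w_\nu-w_0).$$

**Lemma 2.** *Under Assumptions 1 and 3, for $\delta\le\delta_0$, there are functions $\rho_\nu$, with derivatives bounded uniformly in $\nu$, such that $\dot R=\xi\rho_\nu$ along $C^1$ paths in $\mathcal P$. On $[-\delta,\delta]$,*
$$\rho_\nu^{(i)}=O(\delta^{q-i})\quad(1\le i<q),\qquad \rho_\nu^{(q)}=A+O(\delta),\qquad A=\frac{(-1)^qJ_q}{[p'][1/p']}\ne0 .$$
*In particular, $|\dot R|\le C\delta^q\|\xi\|$ and $|R_\nu|\le C\delta^q$.*

To connect these quantities to (1), put
$$\nu_t=\sum_{j\ge1}k_je_{g_{t-j}},\qquad \bar K(s)=\int_s^\infty k,\qquad \mathcal R_T=(\log T/T)^{1/2}+\delta(\log T/T)^{1/4}.$$

**Lemma 3.** *Under Assumptions 1 and 2, for $\delta\le\delta_0$,*
$$\mathbb E\big|\mathbb P(Y_t\in\widehat C_t\mid\mathcal G_t)-(1-\alpha)-\Gamma_{\nu_t}(g_t)\big|\le C\big\{\mathcal R_T+\bar K((t-1)/T)^{1/2}\big\}.$$

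### 3.2 A lower bound for the sliding window

We first allow any method of turning the last $T$ residuals into a set. A *symmetric rule* has the form
$$\widehat C_t=\hat f_t(X_t)+\mathcal S(r_{t-T},\ldots,r_{t-1},\zeta_t).$$
Here $\mathcal S$ is a jointly measurable set-valued map, symmetric in the residuals, and the $\zeta_t$ are i.i.d. seeds independent of the data. The rule may know $F$, but the noise has CDF $F(\cdot-\vartheta)$ with $\vartheta$ unknown. Let $\Delta_t$ be the Lebesgue measure of the symmetric difference between $\widehat C_t$ and the oracle interval. Xu and Xie use this measure to assess width.

**Theorem 1 (Symmetric rules).** *Let Assumption 1 hold, and fix any $T\ge1$ and $\delta>0$. Suppose a symmetric rule satisfies $\mathbb E\Delta_t\le\kappa/(2\|p''\|_\infty)$ for all $t>T$, all $\vartheta\in\mathbb R$, and all deterministic drifts bounded by $\delta$. Then*
$$\sup\lim_{N\to\infty}|E_N|\ge\kappa\delta^2/96,$$
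*where the supremum is over $\vartheta$ and periodic drifts bounded by $\delta$.*

The condition on $\Delta_t$ asks only for a fixed accuracy. It excludes rules such as returning $\mathbb R$ with probability $1-\alpha$ and the empty set otherwise.

### 3.3 Sharp rates over all windows

We return to the interval (1). Write $\hat k(\omega)=\int e^{-i\omega x}k(x)\,dx$.

**Theorem 2 (Two-sided gap).** *Let Assumptions 1–3 hold and $\delta\le\delta_0$.*

*(a) If $k$ is not exponential, then $G_k(\delta)\asymp\delta^2$. For the flat window and $g_t=\delta\cos(\pi t/T)$, every limit point of $E_N$, as $N\to\infty$ and then $T\to\infty$, equals $-2\kappa\delta^2/\pi^2+O(\delta^3)$.*

*(b) If $k$ is exponential, then $U_k(\delta)\asymp G_k(\delta)\asymp\delta^{q+2}$. Moreover, for all $T\ge2$ and $N\ge1$,*
$$|E_N|\le C\big(\delta^{q+2}+\mathcal R_T+T/N\big).$$

Validity requires only that coverage be at least $1-\alpha$. One might therefore hope for a window that always errs on the safe side. None exists.

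**Theorem 3 (Undercoverage).** *Let Assumptions 1–3 hold and $\delta\le\delta_0$.*

*(a) Every window satisfies $U_k(\delta)\ge c\,\delta^{2q}$.*

*(b) Suppose $[p''/p']<0$, and let $k(x)=\frac12e^{-x}+e^{-2x}$. Then for all $T\ge2$ and $N\ge1$,*
$$E_N\ge-C\big(\delta^{2q}+\mathcal R_T+T/N\big).$$
*Hence $U_k(\delta)\asymp\delta^{2q}$.*

The condition in (b) holds if $p''$ is positive at both oracle endpoints. For Gaussian noise it means $z>1$, which includes all $\alpha\le0.3$.

We comment on the proofs. With exponential weights, (3) says that the coverage error is proportional to $-\lambda\dot w$. Its integral over a cycle is therefore a signed area in the $(w,\lambda)$-plane. By Lemmas 1 and 2, the attainable region has length $O(\delta^2)$ and thickness $O(\delta^q)$, which gives the exponent $q+2$.

For the lower bounds, we construct a change in the drift distribution that leaves the interval fixed but alters the density at both endpoints. We then time this change against an oscillation of the width.

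### 3.4 Exact coverage under a linear trend

The identity behind (3) also has a consequence for unbounded drift. The next theorem uses none of Assumptions 1–3.

**Theorem 4 (Linear trend).** *Let $F$ be any continuous CDF, let $k$ be exponential, and let $g_t=vt/T$ for $t\ge1$, with any fixed $v\ne0$. Then*
$$\lim_{T\to\infty}\limsup_{t\to\infty}\mathbb E\big|\mathbb P(Y_t\in\widehat C_t\mid\mathcal G_t)-(1-\alpha)\big|=0 .$$

Both the weights and the line search matter here. Take Gaussian noise and let $v\to\infty$ after the two limits above. Coverage then tends to zero for the flat window. It also tends to zero for an exponential window with $\hat\beta$ replaced by a fixed $\beta\in(0,\alpha)$.

**Remark 1 (Scope).** Theorems 2 and 3 concern time averages of the interval (1). At a single time, a jump in the drift still costs order $\delta^2$ for every window, by (4) and Lemma 3. We do not claim that the sampling remainder $\mathcal R_T$ is sharp, and we do not treat dependent noise.

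## 4 Conclusions and Discussions

Under smooth unimodal i.i.d. noise, the long-run coverage gap of EnbPI has exact order $\delta^2$ for large windows. No symmetric rule that stays near the oracle at every noise location can improve this order. Changing the weights does help. For Gaussian noise, the best two-sided order is $\delta^6$, attained only by exponential weights. The best order of undercoverage is $\delta^8$ when $\alpha\le0.3$. Guaranteeing nominal long-run coverage therefore requires a further device, such as widening the interval or feeding back coverage errors. Sharp joint rates in $\delta$ and $T$ remain to be found.

## Appendix A Proofs

We take $\delta_0\le1$ and decrease it when needed. Write $\langle h\rangle=h(u_\nu)-h(l_\nu)$. Equations (2) say that
$$\nu\Gamma_\nu=0,\qquad \nu\Gamma_\nu'=0 .\tag{5}$$
If $\xi$ has total mass zero, then $\xi\Gamma_\nu=\langle F_\xi\rangle$ and $\xi\Gamma_\nu'=-\langle p_\xi\rangle$.

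### Proof of Lemma 1

Let $W=W_{e_0}$. Since $p>0$, $W$ diverges at both ends of $(0,\alpha)$. Its derivative is $1/p(u)-1/p(l)$, evaluated at the corresponding quantiles. By strict unimodality, the only critical point is $\beta^*=F(a)$, and $W''(\beta^*)=\kappa/\lambda_0^3>0$.

By Taylor's theorem, $F_\nu(\cdot+m_\nu)-F$ and each of its derivatives are uniformly $O(\delta^2)$. Hence $Q_\nu-m_\nu-F^{-1}$ and $W_\nu-W$ are $O(\delta^2)$ in $C^2$ on compact subsets of their domains. Also, $|Q_\nu-F^{-1}|\le\delta$ everywhere.

It follows that $W_\nu$ is uniformly strongly convex on a fixed neighborhood of $\beta^*$. Outside that neighborhood, it exceeds its minimum by a fixed amount. This gives uniqueness, quadratic growth, and $\beta_\nu=\beta^*+O(\delta^2)$. Solutions of (2) near $(a,b)$ correspond to critical points of $W_\nu$ in this neighborhood, which proves the claims about the endpoints.

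The Jacobian determinant of (2) in $(l,u)$ is $\lambda_0\kappa+O(\delta)$. The implicit function theorem therefore applies, and differentiation gives
$$\lambda_\nu(\dot u-\dot l)=-\langle F_\xi\rangle,\qquad
\dot\lambda=p_\nu'(u)\dot u+p_\xi(u)=p_\nu'(l)\dot l+p_\xi(l).\tag{6}$$
This proves (3). Integrating along segments shows that the endpoints, and hence $\Gamma_\nu(g)$, are Lipschitz in $\nu$ for the total variation norm.

Finally, let $h(g)=\Gamma_\nu(g)+\frac\kappa2\{(g-m_\nu)^2-\operatorname{var}(\nu)\}$. On $[-\delta,\delta]$ we have $\Gamma_\nu''=-\kappa+O(\delta)$, so $h''=O(\delta)$. By (5), $\nu h'=\nu h=0$. Thus $h'=O(\delta^2)$ and $h=O(\delta^3)$, which is (4). ∎

### Proof of Lemma 2

By (6), $\dot w=\dot\lambda\langle1/p_\nu'\rangle-\langle p_\xi/p_\nu'\rangle$. Combining this with (3) gives $\dot R=\xi\rho_\nu$, where
$$\rho_\nu(g)=\frac{\langle p(\cdot-g)/p_\nu'\rangle}{\langle1/p_\nu'\rangle}+\Big(c_*-\frac1{\langle1/p_\nu'\rangle}\Big)\frac{\Gamma_\nu(g)}{\lambda_\nu}.$$
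The denominators stay away from zero, so the derivatives of $\rho_\nu$ are bounded uniformly in $\nu$.

After centering at $m_\nu$, the endpoints and the density are within $O(\delta^2)$ of their oracle values. The definition of $c_*$ then gives, for $i\ge1$,
$$\rho_\nu^{(i)}(m_\nu)=\frac{(-1)^iJ_i}{[p'][1/p']}+O(\delta^2).$$
Since $J_i=0$ for $i<q$ and $q\le4$, Taylor's theorem proves the stated estimates for $2\le i\le q$.

For $i=1$, note that $\nu\rho_\nu'=0$, by (5) and $\langle p_\nu'/p_\nu'\rangle=0$. Together with $\rho_\nu''=O(\delta^{q-2})$, this gives $\rho_\nu'=O(\delta^{q-1})$.

Thus $\rho_\nu$ oscillates by $O(\delta^q)$ on $[-\delta,\delta]$. Since $\xi$ has mass zero, $|\dot R|\le C\delta^q\|\xi\|$. Integrating from $e_0$, where $R=0$, bounds $R_\nu$. ∎

### Proof of Lemma 3

*(1) Sampling error.* Let $D=\|\hat F_t-F_{\nu_t}\|_\infty+1/T$. The lags $j\ge t$ have total weight $\bar K((t-1)/T)$. For fixed $x$, the other lags contribute
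$$\sum_{j<t}k_j\big(\mathbf 1\{r_{t-j}\le x\}-F(x-g_{t-j})\big).$$
Read in increasing time order, this is a martingale sum. Its increments are bounded by $k_j$, and $\sum k_j^2\le\|k\|_\infty/T$.

By unimodality, $\sup_{|g|\le1}p(x-g)$ is integrable in $x$. Hence there is a deterministic partition of $\mathbb R$ into $T$ intervals on each of which every $F(\cdot-g)$, $|g|\le1$, varies by $O(1/T)$. The Azuma–Hoeffding inequality at the partition points, and monotonicity between them, give
$$\mathbb ED\le C\sqrt{\log T/T}+\bar K((t-1)/T).$$

*(2) The line search.* Write $\nu=\nu_t$. We show that the error inside the expectation in the lemma is at most $C(D+\delta\sqrt D)$. We may assume that $D$ is below a small constant.

For $D<s<1-D$, we have $Q_\nu(s-D)\le\hat Q_t(s)\le Q_\nu(s+D)$. The grid point nearest $\beta_\nu$ therefore gives width at most $w_0+1$. For a small fixed $\beta_0\ge D$, every $\beta\le\beta_0$ gives width at least
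$$F^{-1}(1-\alpha-\beta_0)-F^{-1}(2\beta_0)-2\delta>w_0+1 .$$
The same argument applies near $\alpha$. Thus $\hat\beta$ lies in a fixed compact subset of $(0,\alpha)$, where both empirical endpoints are within $O(D)$ of their population versions. Minimality and quadratic growth give $|\hat\beta-\beta_\nu|\le C\sqrt D$.

On this compact set, the function
$$\beta\mapsto F\big(Q_\nu(1-\alpha+\beta)-g_t\big)-F\big(Q_\nu(\beta)-g_t\big)$$
has derivative $p(u-g_t)/p_\nu(u)-p(l-g_t)/p_\nu(l)=O(\delta)$. This proves the bound $C(D+\delta\sqrt D)$. Taking expectations and using Jensen's inequality completes the proof. ∎

**Continuous time.** Put $g(s)=g_t$ for $(t-1)/T\le s<t/T$, and define
$$\nu(s)=\int_0^\infty k(x)\,e_{g(s-x)}\,dx .$$
Then $\nu((t-1)/T)=\nu_t$. Since $k$ has bounded variation, $\|\nu(s)-\nu_t\|=O(1/T)$ throughout that time step. With $L=N/T$, Lemma 3 gives
$$E_N=\mathbb E\,\frac1L\int_0^L\Gamma_{\nu(s)}(g(s))\,ds+O\Big(\mathcal R_T+\frac1L+\frac1L\int_0^L\sqrt{\bar K}\Big).\tag{7}$$
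The last term tends to zero as $N\to\infty$. It is $O(T/N)$ for exponential windows and for the mixture in Theorem 3.

### Proof of Theorem 1

Let $\gamma$ be the supremum in the theorem. For $x\in\mathbb R^T$ and $y\in\mathbb R$, with independent $\epsilon_0,\ldots,\epsilon_T\sim F$, define
$$K(x,y)=\frac1{2M}\int_{-M}^M\mathbb P\big(\epsilon_0+y+\vartheta\in\mathcal S((\epsilon_j+x_j+\vartheta)_{j\le T},\zeta)\big)\,d\vartheta .$$
This function is symmetric in $x$. It changes by $O(\delta/M)$ when all its arguments are shifted by the same amount $O(\delta)$. For a periodic drift, the mean of $K((g_{t-T},\ldots,g_{t-1}),g_t)$ over one period is within $\gamma$ of $1-\alpha$.

Put $h=\delta/T$, $x_j=h(j-\frac{T+1}2)$ and $y_*=h\frac{T+1}2\le\delta$. Let $V(y)=K(x,y)$.

*(1) Concavity.* For $|y|\le\delta$, the sequence $(x,y)$ is a stretch of an admissible drift. The derivative $V''(y)$ is an average of $\mathbb E\int_{\mathcal S}p''(r-y-\vartheta)\,dr$. Over the oracle set $y+\vartheta+[a,b]$, this integral equals $-\kappa$. The hypothesis on $\Delta_t$ therefore gives $V''(y)\le-\kappa/2$.

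So $V(y)+\kappa y^2/4$ is concave on $[-\delta,\delta]$. The points $x_j$ are symmetric about zero and lie in $[-y_*,y_*]$. Hence
$$\frac1T\sum_jV(x_j)-\frac{V(y_*)+V(-y_*)}2\ge\frac\kappa4\Big(y_*^2-\frac1T\sum_jx_j^2\Big)=\frac{\kappa h^2(T+1)(T+2)}{24}\ge\frac{\kappa\delta^2}{24}.\tag{8}$$

*(2) A sawtooth.* Let the drift repeat $x_1,\ldots,x_T$. Every window is a permutation of $x$, so the first average in (8) is within $\gamma$ of $1-\alpha$.

*(3) Two triangular waves.* Let $g_t=h\operatorname{dist}(t,2n\mathbb Z)-\delta$, for $n=T$ and for $n=2T$. One period contains $2n$ stretches of $T+1$ consecutive values.

Of these, $n-T+1$ are increasing, and each contributes $V(y_*)+O(\delta/M)$. Another $n-T+1$ are decreasing, and each contributes $V(-y_*)+O(\delta/M)$. The remaining $2(T-1)$ contain one turning point and are the same, up to translation, for both values of $n$. Subtracting the two period sums gives
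$$T\,|V(y_*)+V(-y_*)-2(1-\alpha)|\le6T\gamma+O(T\delta/M).$$

The left side of (8) is thus at most $4\gamma+O(\delta/M)$. Let $M\to\infty$. ∎

### Proof of Theorem 2(a)

The upper bound follows from (4) and (7). For the lower bound, take $g_t=\delta\cos(\omega t/T)$.

Let $N\to\infty$ and then $T\to\infty$. The time averages of $(g-m_\nu)^2$ and $\operatorname{var}(\nu)$ tend to $\frac{\delta^2}2|1-\hat k(\omega)|^2$ and $\frac{\delta^2}2(1-|\hat k(\omega)|^2)$, respectively. By (4) and (7), every limit point of $E_N$ equals
$$-\tfrac\kappa2\big\{|\hat k(\omega)|^2-\operatorname{Re}\hat k(\omega)\big\}\delta^2+O(\delta^3).$$
For the flat window, $\hat k(\pi)=2/(i\pi)$, which gives the stated constant.

Suppose the expression in braces vanishes for every $\omega$. For independent $Z,Z'$ with density $k$, this means $\mathbb E\cos\omega|Z-Z'|=\mathbb E\cos\omega Z$ for every $\omega$. Cosine transforms determine laws on $[0,\infty)$, so $|Z-Z'|$ has the law of $Z$. The theorem of Puri and Rubin (1970) states that the only absolutely continuous laws with this property are the exponential laws. Every other window therefore has a frequency at which the coefficient of $\delta^2$ is nonzero. ∎

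### Proof of the upper bound in Theorem 2(b)

Let $\Psi(w)=\lambda_0(w-w_0)+\frac{c_*}2(w-w_0)^2$, so that $\lambda_\nu=\Psi'(w_\nu)+R_\nu$. For an exponential window, $\dot\nu=\theta(e_{g(s)}-\nu)$ between the jumps of $g$. By (5) and (3),
$$\theta\,\Gamma_\nu(g)=\dot\nu\,\Gamma_\nu=-\lambda_\nu\dot w=-\frac d{ds}\Psi(w)-R_\nu\dot w .$$
The first two equalities and (4) give $\dot w=O(\delta^2)$. By Lemma 2, $R_\nu\dot w=O(\delta^{q+2})$. Since $\Psi(w)$ is bounded, integration and (7) prove the bound. ∎

### Proof of Theorem 3(a) and the lower bound in Theorem 2(b)

*(1) A perturbation that does not move the interval.* Let $\nu_\circ$ be uniform on $\{0,\pm\delta/2,\pm\delta\}$. Denote its endpoints, width and error function by $l_\circ,u_\circ,w_\circ,\Gamma_\circ$.

For $1\le i\le4$, let $\sigma_i$ be the signed measure on these five points with
$$\int g^n\,\sigma_i(dg)=\delta^i\mathbf 1\{n=i\},\qquad 0\le n\le4 .$$
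It exists because the Vandermonde matrix is invertible, and its masses do not depend on $\delta$. For $h$ with bounded fifth derivative,
$$\sigma_ih=h^{(i)}(0)\,\delta^i/i!+O(\delta^5).\tag{9}$$

We seek
$$\sigma=\varepsilon\big(\sigma_q+\gamma_1\delta^{q-1}\sigma_1+\gamma_2\delta^{q-2}\sigma_2\big)\quad\text{with}\quad\sigma\Gamma_\circ=\sigma\Gamma_\circ'=0 .$$
After division by $\varepsilon\delta^q$, these are two linear equations for $(\gamma_1,\gamma_2)$ with bounded right side. By (9), their matrix tends to
$$\begin{pmatrix}0&-\kappa/2\\-\kappa&-[p'']/2\end{pmatrix}$$
as $\delta\to0$. So there is a solution with $\gamma_1,\gamma_2=O(1)$. By (9), $F_\sigma$, $p_\sigma$ and $p_\sigma'$ are uniformly $O(\delta^q)$.

Fix $\varepsilon>0$, independent of $\delta$, so small that $\nu_\circ+x\sigma_2+y\sigma\in\mathcal P$ whenever $|x|\le\varepsilon$ and $|y|\le1$. The pair $(l_\circ,u_\circ)$ solves (2) for every $\nu_\circ+y\sigma$, so all these measures have the same interval.

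Along this segment, $\dot w=0$ and $\dot\lambda=\ell$, where $\ell=p_\sigma(l_\circ)=p_\sigma(u_\circ)$. Lemma 2 and (9) give
$$\ell=\sigma\rho_{\nu_\circ}=\varepsilon\delta^q\{A/q!+O(\delta)\}.\tag{10}$$

*(2) A perturbation that moves the width.* For $0<\eta\le\varepsilon\delta^2$, put $\tau=\eta\delta^{-2}\sigma_2$. Then $F_\tau$ and $p_\tau$ are uniformly $O(\eta)$. Consider $\nu=\nu_\circ+x\tau+y\sigma$ with $|x|,|y|\le1$. All estimates below are uniform in $\eta,x,y$.

Move first in $y$ and then in $x$. By (3) and (9),
$$(l_\nu,u_\nu)=(l_\circ,u_\circ)+O(\eta),\qquad w_\nu-w_\circ=x\eta\Big\{\frac\kappa{2\lambda_0}+O(\delta)\Big\}.$$
Consequently,
$$\sigma\Gamma_\nu=\int_{u_\circ}^{u_\nu}p_\sigma-\int_{l_\circ}^{l_\nu}p_\sigma=\frac{\kappa\ell\eta}{2\lambda_0}\,x+O(\delta^{q+1}\eta).\tag{11}$$

Both $\langle F_\sigma\rangle$ and $\langle p_\sigma\rangle$ vanish at $(l_\circ,u_\circ)$, so they are $O(\delta^q\eta)$ at $(l_\nu,u_\nu)$. By (3), the endpoints have $y$-derivative $O(\delta^q\eta)$. Therefore
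$$\tau\Gamma_\nu=\tau\Gamma_{\nu_\circ+x\tau}+O(\delta^q\eta^2),\qquad \tau\Gamma_{\nu_\circ+x\tau}=\tau\Gamma_\circ+O(\eta^2).\tag{12}$$

*(3) The drift.* Fix a small $\omega>0$, so that $\hat k=\hat k(\omega)\notin\{0,1\}$. For a phase $\phi$ to be chosen, let
$$\mu(s)=\nu_\circ+\cos(\omega s)\,\tau+\cos(\omega s+\phi)\,\sigma .$$
Draw $g_t\sim\mu(t/T)$ independently over $t$, and independently of the noise. Put
$$x(s)=\operatorname{Re}(\hat ke^{i\omega s}),\qquad y(s)=\operatorname{Re}(\hat ke^{i(\omega s+\phi)}),\qquad \bar\nu(s)=\nu_\circ+x(s)\tau+y(s)\sigma .$$

The mean of $\nu_t$ is $\bar\nu(t/T)+O(1/T+\bar K((t-1)/T))$, and each of its five masses has variance $O(1/T)$. Also, $g_t$ is independent of $\nu_t$. Use Lemma 3 and the Lipschitz dependence of $\Gamma_\nu$ on $\nu$. As $N\to\infty$ and then $T\to\infty$, the error $E_N$ tends to the period mean $\mathcal E$ of $\mu(s)\Gamma_{\bar\nu(s)}$.

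By (5),
$$\mu\Gamma_{\bar\nu}=\tilde x\,\tau\Gamma_{\bar\nu}+\tilde y\,\sigma\Gamma_{\bar\nu},\qquad \tilde x=\cos\omega s-x,\quad \tilde y=\cos(\omega s+\phi)-y .$$
The sinusoids $x$ and $\tilde y$ have amplitudes $|\hat k|$ and $|1-\hat k|$. Choose $\phi$ so that the mean of $\ell x\tilde y$ is $-\frac12|\ell|\,|\hat k|\,|1-\hat k|$. For small $\delta$, (10)–(12) give
$$\mathcal E\le B-c_1\delta^q\eta,\qquad B=\text{period mean of }\tilde x\,\tau\Gamma_{\nu_\circ+x\tau},$$
with $c_1>0$ independent of $\delta$ and $\eta$.

*(4) The amplitude.* Since $\tilde x$ has mean zero, (12) gives $|B|\le C_1\eta^2$. Take $\eta=c_1\delta^q/(2C_1)$, which is admissible for small $\delta$ because $q\ge3$. Then $\mathcal E\le-c\delta^{2q}$, proving Theorem 3(a).

If $k$ is exponential, then $\tilde x=\dot x/\theta$. The integrand defining $B$ is then the derivative of a periodic function, so $B=0$. Taking $\eta=\varepsilon\delta^2$ gives $\mathcal E\le-c\delta^{q+2}$, which completes Theorem 2(b). ∎

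### Proof of Theorem 3(b)

*(1) Comparing two intervals.* Both $[p']$ and $[1/p']$ are negative, so the hypothesis gives
$$d_*:=c_*-\frac1{[1/p']}=-\frac{\lambda_0[p''/p']}{[p'][1/p']}>0 .$$
For $\nu,\nu'\in\mathcal P$, write $\Delta u=u_\nu-u_{\nu'}$, and define $\Delta l$ and $\Delta w$ in the same way. Expanding $F_{\nu'}$ at its own endpoints gives
$$\nu'\Gamma_\nu=\lambda_{\nu'}\Delta w-\tfrac12B_1(\Delta u)^2-\tfrac12B_2(\Delta l)^2,$$
where $B_1=-p'(b)+O(\delta)$ and $B_2=p'(a)+O(\delta)$ are positive. By the Cauchy–Schwarz inequality,
$$B_1(\Delta u)^2+B_2(\Delta l)^2\ge\frac{(\Delta w)^2}{1/B_1+1/B_2}=\Big(-\frac1{[1/p']}+O(\delta)\Big)(\Delta w)^2 .$$
With $\Psi$ as above, $\Psi(w_\nu)-\Psi(w_{\nu'})=(\lambda_{\nu'}-R_{\nu'})\Delta w+\frac{c_*}2(\Delta w)^2$. For small $\delta$, Lemma 2 therefore yields
$$\nu'\Gamma_\nu\le\Psi(w_\nu)-\Psi(w_{\nu'})+C\delta^q|\Delta w|-\tfrac{d_*}4(\Delta w)^2 .\tag{13}$$

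*(2) The dynamics.* For a bounded path $h$, define
$$\tilde h(s)=\int_0^\infty\tfrac43e^{-4x/3}h(s-x)\,dx,$$
so that $\dot{\tilde h}=\frac43(h-\tilde h)$.

The window gives $\nu=\frac12(\nu^1+\nu^2)$, where $\dot\nu^i=i(e_g-\nu^i)$ for $i=1,2$. All these measures equal $e_0$ for $s\le0$. The path $2\nu^1-\nu^2$ satisfies the same equation and initial condition as $\tilde\nu$, so the two coincide. Direct substitution now gives
$$e_g-\nu=\tfrac23\dot\nu+\tfrac19(\nu-\tilde\nu).$$
Integrating $\Gamma_\nu$ against this identity, and using (3) and (5), we obtain
$$\Gamma_\nu(g)=-\tfrac23\lambda_\nu\dot w-\tfrac19\tilde\nu\,\Gamma_\nu .\tag{14}$$

*(3) Summing over time.* Let
$$V(s)^2=\int_0^\infty\tfrac43e^{-4x/3}\{w(s)-w(s-x)\}^2dx .$$
Then $|w-\tilde w|\le V$. Averaging (13) over $\nu'=\nu(s-x)$ gives
$$\tilde\nu\,\Gamma_\nu\le\frac34\frac d{ds}\widetilde{\Psi(w)}+C\delta^qV-\frac{d_*}4V^2 .$$
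For the other term in (14),
$$\lambda_\nu\dot w=\frac d{ds}\{\Psi(w)+R(w-\tilde w)\}+\big(\tfrac43R-\dot R\big)(w-\tilde w).$$
Since $\|\dot\nu\|$ is bounded, Lemma 2 bounds the last product by $C\delta^qV$.

Substituting into (14), we find a bounded, absolutely continuous function $\Theta$ such that
$$\Gamma_\nu(g)\ge\dot\Theta+\frac{d_*}{36}V^2-C\delta^qV\ge\dot\Theta-C'\delta^{2q}.$$
Integration and (7) prove the bound on $E_N$. Part (a) supplies the matching lower bound on $U_k$. ∎

### Proof of Theorem 4

Define $\hat H(x)=\hat F_t(x+g_t)$ and
$$H(x)=\int_0^\infty F(x+vs)\,\theta e^{-\theta s}\,ds .$$
A change of variables shows that $H$ is continuously differentiable and satisfies
$$H-F=(v/\theta)H'.\tag{15}$$

Let $t\to\infty$ and then $T\to\infty$. For each $x$, the mean of $\hat H(x)$ tends to $H(x)$ and its variance tends to zero. Since $H$ is a continuous CDF, $\|\hat H-H\|_\infty\to0$ in probability.

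It therefore suffices to prove a deterministic statement. Suppose $\hat H_n\to H$ uniformly and the grid mesh tends to zero. We show that the line-search intervals $[l_n,u_n]$ satisfy $F(u_n)-F(l_n)\to1-\alpha$.

By continuity of $H$, we have $H(u_n)-H(l_n)\to1-\alpha$. Let $[l',u']$ be any interval with $H$-mass greater than $1-\alpha$. For large $n$, some grid point $\beta$ satisfies $\hat H_n(l')<\beta$ and $1-\alpha+\beta\le\hat H_n(u')$. Hence $u_n-l_n\le u'-l'$. The intervals thus have bounded widths and masses bounded away from zero, so their endpoints are bounded.

Let $[l,u]$ be a subsequential limit. It has $H$-mass $1-\alpha$. No translate of it has greater mass, since otherwise a strictly shorter interval would also have mass greater than $1-\alpha$. Thus $H'(u)=H'(l)$, and (15) gives
$$F(u)-F(l)=H(u)-H(l)=1-\alpha .$$
This proves the theorem.

We finally verify the two comparisons made after the theorem. For the flat window and Gaussian noise, $H$ is the law of $\epsilon-vZ$ with $Z$ uniform on $[0,1]$. Its density is symmetric and strictly unimodal. The same compactness argument shows that the limiting interval is centered at $-v/2$, and its upper endpoint is $-\alpha v/2+o(v)$ as $v\to\infty$. For an exponential window with fixed $\beta$, the limiting upper endpoint is $(v/\theta)\log(1-\alpha+\beta)+o(v)$. Both endpoints tend to $-\infty$, so both coverage probabilities tend to zero. ∎
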